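# Adding Real-Valued Difference Constraints in $O(n^{1+\varepsilon})$ Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramalingam, Song, Joskowicz and Miller showed how to update a solution to a system of $m$ difference constraints on $n$ variables in $O(m+n\log n)$ time when a constraint is added. For arbitrary real constants we know of no polynomial improvement of this bound in the literature, even if constraints are never removed.

We eliminate the dependence on $m$ in that case. For every fixed $\varepsilon>0$ we give a deterministic algorithm that starts from the empty system and processes additions in $O(n^{1+\varepsilon})$ amortized time, counted in arithmetic operations and comparisons. After each addition it writes down a solution or reports that none exists. The bound does not depend on the size or the precision of the constants. Up to the factor $n^\varepsilon$, it is optimal for deterministic algorithms that store the solution explicitly.

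Removals from a feasible system are also supported, at an extra cost that depends on how often removed constraints conflict with later ones.

## 1 Introduction

A difference constraint is an inequality $x_v-x_u\le w$. Temporal planners, schedulers and satisfiability solvers build systems of such constraints one inequality at a time, and need to know after each step whether a solution still exists. In graph terms, they watch a growing directed graph for a negative cycle.

The algorithm of Ramalingam, Song, Joskowicz and Miller [17] repairs the previous solution with one run of Dijkstra's algorithm. It takes $O(m+n\log n)$ time per addition and works for all real constants. For polynomially bounded integer constants, Chen, Kyng, Liu, Meierhans and Probst Gutenberg [3] detect the first infeasibility much faster, in $m^{o(1)}$ amortized time. Their method pays for every bit of precision, so it gives no bound for real constants.

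In this paper we show that additions with real constants can be processed, and a solution written down after each one, in $O(n^{1+\varepsilon})$ amortized time. Building a system of $m\ge n$ constraints therefore takes $O(mn^{1+\varepsilon})$ time instead of $O(m^2+mn\log n)$. For dense systems the total falls from $O(n^4)$ to $O(n^{3+\varepsilon})$. The gain is polynomial whenever $m\ge n^{1+\Omega(1)}$. We obtain no gain for $m=O(n)$, for the worst-case cost of a single addition, or for arbitrary mixtures of additions and removals.

The algorithm is built from *filters*. A filter solves its input approximately, holds back constraints that it satisfies with room to spare, and passes the others on. A simple filter runs in nearly linear time, but may hold back only one constraint. A sequence of $m$ simple filters solves the system exactly, in about $m^2$ time. We show how to hold back $c$ constraints at once by running the sequence on a summary with only $O(cn)$ constraints. Applied recursively, this reduces the cost to about $n$ per constraint.

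Section 2 fixes notation and states the results we use. Section 3 states the main theorem and the lower bound, and defines filters. Section 4 constructs a simple filter. Section 5 improves it and proves the main theorem. Section 6 treats infeasibility and removals. Section 7 discusses earlier work, and Section 8 lists open problems.

## 2 Preliminaries

Let $V$ be a set of $n$ variables. An *assignment* is a function $x:V\to\mathbb R$.

**Definition 1 (Constraint Graph, Slack)** *The constraint $x_v-x_u\le w$ is an edge $e=u\to v$ of weight $w(e)=w$. Its slack under $x$ is*
$$s_x(e)=w(e)+x(u)-x(v).$$
*We say that $x$ violates $e$ by at most $b$ if $s_x(e)\ge -b$. A solution gives every edge nonnegative slack.*

Parallel edges and loops are allowed. Cycles are simple and directed. *Components* are taken in the undirected sense unless they are called *strong*.

**Theorem 1 ([16])** *A system has a solution if and only if its graph has no negative cycle.*

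The slacks around a cycle add up to its weight. Suppose that $e$ lies on a cycle of weight at most $A$, and that $x$ violates the edges of this cycle by at most $b\ge0$. Then
$$-b\le s_x(e)\le A+(n-1)b. \tag{1}$$

**Definition 2** *For a set $E$ of edges, $\nu(x,E)$ is the least $b\ge0$ such that $x$ violates every edge of $E$ by at most $b$. If at least $c$ edges of $E$ have positive slack under $x$, then $\theta_c(x,E)$ is the $c$-th largest slack. Otherwise $\theta_c(x,E)=0$.*

Both quantities can only increase when $E$ grows.

We will often grow a forest together with a *tight* assignment, one that gives every forest edge slack zero. When a new edge joins two trees, we shift the values on the smaller tree. This takes $O(n\log n)$ time in total, and never changes the difference between two vertices that are already connected. Components of growing edge sets are maintained in the same way.

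We use three known deterministic results. In the first two, the graph has $O(k)$ edges and $\gamma=k^{o(1)}$ is at least $1$. All numerical parameters, the inverses of the lengths and of $q$ and $\Gamma$, and the number of updates are polynomially bounded in $k$. A circulation may have negative entries.

**Theorem 2 ([3, Definition 3.7 and Theorem 3.8])** *Let every edge have a length $\ell_e>0$ and a gradient $g_e$, and let $q,\Gamma>0$. One can implicitly maintain a circulation $f$, initially zero, under the following operations.*

- *A* step *either adds to $f$ a circulation $\Delta$ with $\sum\ell_e|\Delta_e|=\Gamma$ and $g\cdot\Delta\le-q\Gamma$, or certifies that $g\cdot\Delta\ge-\gamma q\sum\ell_e|\Delta_e|$ for every circulation $\Delta$. A successful step reports some edges and their flows. Between reports of $e$, the value $\ell_ef_e$ changes by at most $\Gamma$. The first $s$ steps report at most $s/q$ edges.*
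- *An edge can be inserted with flow zero. An edge just reported can be given a new length and gradient.*

*Initialization takes time $k\gamma$. Each operation and each report takes amortized time $\gamma$.*

**Theorem 3 ([3, Sections 4.1 and 6], building on [10])** *Let an undirected graph with positive lengths undergo edge insertions and deletions, remaining connected and of maximum degree three. One can explicitly maintain a forest $H$ whose nodes and edges are copies of vertices and edges of the graph, with the same incidences and lengths, such that:*

- *every vertex has at most $\gamma$ copies;*
- *any two vertices at distance $d$ have copies at distance at most $\gamma d$ in $H$.*

*Initialization takes time $k\gamma$, and each update takes amortized time $\gamma$.*

Here $H$ is the union of the low-diameter trees of their dynamic neighborhood cover, taken over all radii that are powers of two.

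**Theorem 4 ([7, 11])** *A feasible system of $k$ difference constraints with integer constants of absolute value at most $W$ can be solved in time $k\log^{O(1)}(kW)$.*

## 3 The Problem

The variables are fixed in advance and the system is initially empty. Constraints arrive one at a time. Tightening a constraint is the same as adding a parallel one. We count comparisons and the four arithmetic operations on reals at unit cost, and we do not use a floor operation.

**Theorem 5 (Main Theorem)** *For every fixed $\varepsilon>0$ there is a deterministic algorithm that, starting from the empty system on $n$ variables, processes any $T$ additions with real constants in total time $O(Tn^{1+\varepsilon})$. After each addition it writes down a solution or correctly reports that there is none.*

The factor $n$ cannot be avoided if the solution is stored explicitly.

**Theorem 6** *For every deterministic algorithm that stores a solution explicitly, and every $T\ge4n$, there are $T$ additions that keep the system feasible and force $\Omega(Tn)$ changes of values.*

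**Proof**
Split the variables into two halves and force the variables in each half to be equal. Let $z$ be the difference between the halves, and add $0\le z\le1$. This takes $2n-2$ constraints.

From then on, confine $z$ to the first or the last third of its feasible interval, choosing a third that misses its current value. Each such addition forces every variable of one half to change. □

### Filters

Fix $D=\lceil5/\varepsilon\rceil$. We may assume that $n$ exceeds a constant depending on $\varepsilon$. We first treat sequences of at most $M$ additions, where $n\le M\le2n^2$, and we put
$$K=\lceil(M+1)^{1/D}\rceil .$$
Thus $M<K^D=O(M)$. "Polynomially bounded" means at most $n^{O(1)}$, with an exponent that may depend on $\varepsilon$. No structure will receive more than $O(n^3)$ edges.

**Definition 3 (Filter)** *Let $c\ge1$, and let $B\ge n^6$ be a polynomially bounded integer. A filter of* order $c$ *and* margin $B$ *accepts the operations* Add$(e)$ *and* Raise$(\varphi)$. *Let $E$ be the set of edges added so far, and let the* floor $\varphi$ *be the largest argument of* Raise *so far, initially $0$. Write*
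$$\rho(x)=\max\{\varphi,\;16n\,\nu(x,E)\}.$$
*The filter maintains a nondecreasing* precision $\delta\ge\varphi$ *and a growing list of* passed *edges of $E$. After every operation:*

- **(F1)** *There is a* certificate, *that is, an assignment with slack at least $-\delta$ on $E$ and at least $B\delta$ on every edge of $E$ not passed. For any $U\subseteq V$, the operation* Query$(U)$ *returns the restriction to $U$ of some certificate.*
- **(F2)** *Every passed edge lies on a cycle in $E$ of weight at most $B^2\delta$.*
- **(F3)** *Every assignment $x$ satisfies $\delta\le\max\{\theta_c(x,E)/(2B^4),\;\rho(x)\}$.*

Different queries may refer to different certificates. A certificate remains one if we add a constant to it on a component of $E$.

A filter of order $c>M$ with floor $0$ solves our problem. If the system has a solution $x$, then $\theta_c(x,E)=\rho(x)=0$, so $\delta=0$ by (F3). Conversely, if $\delta=0$, then Query$(V)$ returns a solution.

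## 4 A Simple Filter

We now build a filter of order 1. We begin with integer weights.

### Integer Weights

**Theorem 7** *Let $B\ge1$ and $W$ be polynomially bounded. There is a deterministic structure, called a* module *with margin $B$, that receives $O(n^3)$ edges with integer weights in $[-W,W]$. It may* halt, *but only if there is a negative cycle. Until it halts, it maintains a growing set of* marked *edges such that:*

*(a) every marked edge lies on a cycle of weight at most $32n^5B$;*

*(b) given $U\subseteq V$, it returns in time $|U|n^{o(1)}$ the restriction to $U$ of an assignment with slack at least $-1$ on all edges and at least $B$ on unmarked edges.*

*It processes $k$ insertions in total time $(k+K)n^{o(1)}$.*

**Proof**
Loops are handled directly: halt if the weight is negative, and otherwise mark the loop if its weight is less than $B$.

We may assume a known bound $k$ on the number of edges, with $K\le k\le n^4$. When it is exceeded, we double it and rebuild, keeping the marks. Since $k\ge n^{1/D}$, all our parameters are polynomially bounded in $k$.

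*The potential.* Let $Z$ be a large, polynomially bounded integer, and let $L=\lceil\log_2 2Z\rceil$. Define
$$t(f)=\frac{1}{1/Z+\max(f,0)},\qquad \psi(f)=\int_0^f t,\qquad \Phi=\sum_e\big((w(e)+1)f_e-\psi(f_e)\big).$$
For $f<0$ we have $\psi(f)=Zf$. For $f\ge0$ we have $\psi(f)=\ln(1+Zf)\le L+f/2$.

Run Theorem 2 with $q=1/(8\gamma^2)$ and $\Gamma=q/10$. If $\bar f_e$ is the last reported flow of $e$ (initially $0$), use
$$\ell_e=t(\bar f_e),\qquad g_e=w(e)+1-\ell_e.$$
After each insertion, take steps until one fails. An insertion does not change $\Phi$.

Even during a step, $|f_e-\bar f_e|\le2\Gamma/\ell_e$. Since $1/t$ is 1-Lipschitz, it follows that
$$|t(f_e)-\ell_e|\le q\ell_e/2. \tag{2}$$
Hence a successful step lowers $\Phi$ by at least $q\Gamma/2=q^2/20$. In particular, $\Phi\le0$ at all times.

*Halting.* Suppose there is no negative cycle. Then there is a solution $x$ with values in $[-nW,0]$, whose slacks lie in $[0,(n+1)W]$. Because $f$ is a circulation, we may replace $w(e)$ by $s_x(e)$ in $\Phi$. For $Z>(n+1)W+1$, every term is then at least $\max(f_e,0)/2-L$. So $\Phi\ge-kL$ and every $f_e\le2kL$.

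We may therefore halt as soon as there have been more than $20kL/q^2$ successful steps, or a reported flow exceeds $2kL$. This bounds the number of steps and reports by $kn^{o(1)}$.

Until we halt, $f_e\le3kL$ and $1/(3kL)\le\ell_e\le Z$. A term of $\Phi$ with $f_e\ge0$ is at least $-4kLW$. A term with $f_e<0$ is at least $(Z-W-1)|f_e|$. Since $\Phi\le0$, we can choose $Z\ge16B$ so large that
$$f_e\ge-\frac1{16kB}\quad\text{for every } e. \tag{3}$$

*Marking.* When a step fails, consider the difference constraints
$$|y^*(v)-y^*(u)-g_e|\le\gamma q\,\ell_e\qquad(e=u\to v). \tag{4}$$
A negative cycle in this system would give a circulation that the failed step has excluded. So a solution $y^*$ exists, and it satisfies
$$|s_{y^*}(e)+1-\ell_e|\le\gamma q\,\ell_e. \tag{5}$$
At this moment we mark every edge with $\ell_e\le4B$.

For such an edge, (2) gives $t(f_e)\le5B$, so $f_e\ge1/(8B)$. Let $S$ be the set of vertices reachable from the head of $e$ along edges of flow at least $1/(16kB)$. If the tail of $e$ were outside $S$, then by (3) the net flow into $S$ would be at least $1/(8B)-k/(16kB)>0$. This is impossible.

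Hence $e$ lies on a cycle whose edges all have flow at least $1/(16kB)$. By (2) and (5), each edge $e'$ of this cycle has $s_{y^*}(e')\le2t(f_{e'})\le32kB$. This proves (a).

*Queries.* We maintain the forest $H$ of Theorem 3 for the lengths $\ell_e$. To meet its hypotheses we use two standard reductions.

- Each vertex becomes a path of very short edges of gradient $0$, with one node standing for the vertex. This at most doubles distances, which we absorb in $\gamma$. It preserves (4).
- The graph is kept connected by dummy edges too long to lie on any $\gamma$-approximate shortest path within a true component. We ignore their copies.

For a path $\pi$ from $a$ to $b$ in $H$, let $\ell(\pi)$ be its length and $g(\pi)$ the signed sum of its gradients. By (4),
$$|y^*(b)-y^*(a)-g(\pi)|\le\gamma q\,\ell(\pi).$$

Store $H$ in top trees [1] that keep these two sums. Given $U$, split every cluster that contains a copy of a vertex of $U$, down to single edges. This leaves $O(\gamma|U|\log n)$ clusters. Every path of $H$ between two such copies is a concatenation of their cluster paths. For each cluster path, write the constraints
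$$|z(b)-z(a)-g(\pi)|\le2\gamma q\,\ell(\pi),$$
using one variable for all copies of a vertex. Round their constants down to multiples of $\gamma q$ times the least edge length. The assignment $y^*$ is still a solution, so Theorem 4 finds a solution $z$ in time $|U|n^{o(1)}$. We return $z$ on $U$.

By Theorem 3, the function $z-y^*$ is $3\gamma^2q$-Lipschitz on $U$ with respect to the distances defined by $\ell$. It has an extension $h$ to $V$ with the same Lipschitz constant [13]. The assignment $y=y^*+h$ agrees with $z$ on $U$, and by (5)
$$s_y(e)+1\ge(1-\gamma q-3\gamma^2q)\,\ell_e\ge\ell_e/2 .$$
Unmarked edges have $\ell_e>4B$, so (b) follows. □

### Real Weights

**Theorem 8** *Let $B\ge n^6$ and $P\ge2B^4$ be polynomially bounded integers. There is a filter of order 1 and margin $B$, called the* simple filter, *such that every assignment $x$ satisfies*
$$\delta\le\max\{\theta_1(x,E)/P,\;\rho(x)\}. \tag{6}$$
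*Its total time is $O(n\log n)$, plus $Kn^{o(1)}$ per* Add *and $O(1)$ per* Raise. *A query on $U$ takes time $|U|n^{o(1)}$.*

**Proof**
*The scale.* Keep a spanning forest of $E$ with a tight assignment $p$. The *reduced weight* $r(e)=s_p(e)$ is fixed once $e$ has been added. Let $\tau=\max_e|r(e)|$. For any $x$, the function $x-p$ changes by $|s_x(e)|$ along a forest edge $e$. Hence
$$\tau\le n\max\{\theta_1(x,E),\;\nu(x,E)\}. \tag{7}$$

*Cyclic edges.* Give every edge, with weight $0$, to a first module with margin $B$. This module never halts. Its marked edges lie on cycles. An unmarked edge cannot lie on a cycle, since the slacks around that cycle would add up to at least $B-n>0$. So this module tells us exactly when an edge becomes *cyclic*, and we can maintain the strong components. When $e$ becomes cyclic, stamp it with the current value of $\tau$.

*Epochs.* Keep a *unit* $\kappa$ with $4\kappa\le\delta\le8\kappa$. Initially $\delta=\kappa=0$. In each operation, first replace $\delta$ by $\max\{\delta,\tau/(nP),\varphi\}$. Whenever $\delta>8\kappa$, set $\kappa=\delta/4$ and begin a new *epoch*.

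A cyclic edge is *old* if its stamp is at most $\kappa/n$, and *young* otherwise. The old edges are exactly the edges that were cyclic at some moment. So their components are strongly connected, and each old edge has $|r(e)|\le\kappa/n$. Once a young edge exists, we have $\tau>\kappa/n$, so no further edge becomes old during the epoch.

Each epoch has its own second module, with margin $9B$, created when there is a young edge. It receives the young edges, with the components of old edges contracted and with weights
$$\lceil r(e)/\kappa\rceil+2.$$
Since $|r(e)|\le8nP\kappa$, these weights are polynomially bounded and can be found by binary search. The filter passes all old edges and all edges marked by a second module.

If the second module halts, set $\delta=16\kappa$, which begins a new epoch. In this case the contracted graph has a cycle of reduced weight less than $-2\kappa$. Expanding it through old edges gives a cycle in $E$ of weight less than $-\kappa$. So $\nu(x,E)>\kappa/n$ for every $x$, and the new $\delta$ is at most $\rho(x)$. Together with (7), this proves (6), and hence (F3).

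*Property (F2).* An old edge lies on a cycle of weight at most $\kappa$. By Theorem 7(a) and the same expansion, a marked young edge lies on a cycle of weight at most $(288n^5B+1)\kappa\le B^2\delta$. These bounds remain valid as $\delta$ grows.

*Property (F1).* Query the second module on the contracted images of $U$. Let $y_1$ be the assignment that the answer refers to, regarded as constant on each old component. If there is no second module, let $y_1=0$. Under $p+\kappa y_1$:

- old edges have slack at least $-\kappa/n$;
- young edges have slack at least $-4\kappa\ge-\delta$;
- unmarked young edges have slack at least $(9B-3)\kappa\ge B\delta$.

It follows that $\kappa y_1$ increases by at most $\tau+\delta$ along any cyclic edge. Shift $y_1$ on each strong component so that it vanishes at one vertex, taken from $U$ if possible. This preserves the three bounds and gives $|\kappa y_1|\le n(\tau+\delta)$.

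Fix a representative in each strong component, and query the first module on the representatives of the components that meet $U$. The assignment $y_0$ behind this answer varies by at most $n$ on a strong component. Let $h(v)$ be the value of $y_0$ at the representative of $v$. Every non-cyclic edge $u\to v$ has $h(u)-h(v)\ge B-2n\ge1$. Therefore
$$p+\kappa y_1+\big(3n(\tau+\delta)+B\delta\big)\,h$$
is a certificate, and we know its values on $U$.

*Time.* An edge's stamp is at most $8nP\kappa$ once $\delta$ and $\kappa$ have been updated in the operation that makes it cyclic. Every epoch at least doubles $\kappa$. So the edge is young for $O(\log n)$ epochs, and the time bound follows from Theorem 7. □

## 5 An Improved Filter

We now turn $K$ filters of order $c$ into one filter of order $cK$. We first need a way to combine a coarse certificate with a finer one.

### Merging Two Assignments

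**Theorem 9** *Let $x$ and $y$ be assignments, let $\eta\ge0$, and let $U\subseteq V$ be nonempty. Suppose we know $x$ on $U$ exactly and $y$ on $U$ to within $\eta$. In time $O(|U|\log n)$ we can compute the restriction to $U$ of an assignment $z$ such that for every edge $e$:*

*(a) if $s_y(e)\ge-\eta$, then $s_z(e)\ge\min\{s_x(e),\eta\}$;*

*(b) if $s_y(e)\ge5n^2\eta$, then $s_z(e)\ge\eta$.*

**Proof**
Let $y'$ equal the known approximations on $U$ and equal $y$ elsewhere. Its slacks differ from those of $y$ by at most $2\eta$. Sort $V$ by $h=y'-x$.

To each gap between consecutive values of $h$, say of size $G$, we assign a *loss* between $\min\{G,4\eta\}$ and $G$.

- Between consecutive vertices of $U$ whose values differ by $G'$, choose the losses to add up to $\min\{G',4n\eta\}$. This lies between the least and the greatest possible total.
- Before the first vertex of $U$ and after the last, use the least possible losses.

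The total loss is at most $4n^2\eta$. Let $\lambda(v)$ be the cumulative loss at $v$, normalized to vanish at the first vertex of $U$, and put $z=y'-\lambda$. The values of $z$ on $U$ can be computed by sorting $U$ alone.

For $e=u\to v$ we have
$$s_z(e)=s_{y'}(e)+\lambda(v)-\lambda(u),\qquad s_{y'}(e)=s_x(e)+h(u)-h(v).$$
The first equation gives (b), because $5n^2-2-4n^2\ge1$. For (a) there are two cases.

Case 1: $h(u)\ge h(v)$. Then $\lambda(u)-\lambda(v)\le h(u)-h(v)$, so $s_z(e)\ge s_x(e)$.

Case 2: $h(u)<h(v)$. Then $\lambda(v)-\lambda(u)\ge\min\{h(v)-h(u),4\eta\}$. So
$$s_z(e)\ge\min\{s_x(e),\,s_{y'}(e)+4\eta\}\ge\min\{s_x(e),\eta\}.\qquad\square$$

### A Chain of Filters

A *chain* consists of filters $F_1,\dots,F_K$ of order $c$ and margin $B$, with precisions $\delta_1,\dots,\delta_K$. It has a growing input $E_1$ and a nondecreasing floor $\varphi$. The set $E_{i+1}$ consists of the edges passed by $F_i$. The chain is updated as in Figure 1, which stops as soon as the precision fails to improve by a factor of $B^2$.

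```
procedure UpdateChain(new edges, φ)
begin
[1]  add the new edges to E_1;  j := K
[2]  for i := 1 to K do
[3]     Add to F_i the edges of E_i that it has not yet received
[4]     if δ_i < φ then Raise(φ) on F_i fi
[5]     if i > 1 and δ_i > δ_(i-1)/B^2 then j := i-1; exit loop fi
[6]  od
[7]  δ' := δ_j
[8]  pass the edges of E_(j+1) that the chain has not yet passed
end
```
*Figure 1: Updating a chain. Lines [3] and [8] use pointers into the lists $E_i$.*

The precision $\delta'$ of the chain is at least $\varphi$, but it need not be monotone. By (F2), an edge passed in line [8] lies on a cycle in $E_1$ of weight at most $B^2\delta'$, for the value of $\delta'$ at that time. Define $\rho(x)$ using $E_1$ and $\varphi$.

**Theorem 10** *After every update of a chain:*

*(a) Every assignment $x$ satisfies $\delta'\le\max\{\theta_{cK}(x,E_1),\;B^2\rho(x)\}$.*

*(b) The chain satisfies (F1) with precision $\delta'$ and margin $B$. A query on $U$ takes time $O(K|U|\log n)$, plus queries to the $F_i$ on sets of total size at most $5|U|$.*

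*(c) Every earlier value of $\delta'$ is at most $B^3$ times the current one.*

**Proof**
(a) Write $\nu=\nu(x,E_1)$, $\rho=\rho(x)$ and $\theta^i=\theta_c(x,E_i)$. By (F2) and (1), every edge of $E_{i+1}$ has slack at most $B^2\delta_i+n\nu$ under $x$.

Case 1: $j<K$. Line [5] and (F3) give
$$\frac{\delta_j}{B^2}<\delta_{j+1}\le\max\Big\{\frac{B^2\delta_j+n\nu}{2B^4},\;\rho\Big\}.$$
Whichever term attains the maximum, we obtain
$$\delta'\le B^2\rho. \tag{8}$$

Case 2: $j=K$. If $\theta^K\le2B^4\rho$, then $\delta_K\le\rho$ by (F3). Otherwise $\theta^i\ge\theta^K>2B^4\rho$ for all $i$. By (F3), each edge of $E_{i+1}$ then has slack at most
$$\max\{\theta^i/2,\;B^2\rho\}+\rho<\theta^i .$$
So each of the $K$ disjoint sets $E_i\setminus E_{i+1}$ contains $c$ edges of slack at least $\theta^K$. Hence $\delta_K\le\theta^K\le\theta_{cK}(x,E_1)$.

(b) Call an assignment *good for $E_i$* if it has slack at least $-\delta_j$ on $E_i$ and at least $B\delta_j$ on $E_i\setminus E_{j+1}$. We need one that is good for $E_1$. A query to $F_j$ gives the values on $U$ of an assignment good for $E_j$. For $i=j-1,\dots,1$, suppose we know on $U$ an assignment $x$ good for $E_{i+1}$.

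Choose a representative from $U$ in each component of $E_{i+2}$ that meets $U$. Query $F_i$ on those representatives that share their component of $E_i$ with another representative, skipping the query if there are none. This gives values of a certificate $y$ of $F_i$. After shifting $y$ on components of $E_i$, we may assume that it vanishes at the remaining representatives.

An edge of $E_{i+2}$ lies on a cycle in $E_{i+1}$ of weight at most $B^2\delta_{i+1}\le\delta_i$. Both $x$ and $y$ violate the edges of $E_{i+1}$ by at most $\delta_i$. By (1), the slacks of this edge under $x$ and $y$ both lie in $[-\delta_i,n\delta_i]$. So $y-x$ varies by at most $\eta=n^2\delta_i$ on a component of $E_{i+2}$. Thus we know $y$ to within $\eta$ on all of $U$.

Apply Theorem 9. On $E_{i+1}$, part (a) of that theorem applies. On $E_i\setminus E_{i+1}$, part (b) applies, because $B\delta_i\ge5n^2\eta$. Since $\eta\ge B\delta_j$, the result is good for $E_i$.

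Let $a_i$ be the number of components of $E_i$ that meet $U$, counting isolated vertices. The query to $F_i$ has size at most $2(a_{i+2}-a_i)$. These bounds telescope to at most $4|U|$, and the query to $F_j$ adds $|U|$.

(c) Consider an earlier update. If it had $j=K$, its precision was the least of all the $\delta_i$. Each $\delta_i$ is nondecreasing, so that precision is at most the current $\delta'$.

If it had $j<K$, apply (8) at that time, taking for $x$ a current certificate of the chain. This $x$ violates $E_1$ by at most the current $\delta'$, and the floor is at most the current $\delta'$. So the earlier precision is at most $16nB^2\delta'\le B^3\delta'$. □

### Shrinking the Input of a Chain

A chain multiplies the order by $K$, but it also processes each edge up to $K$ times. We therefore give it only a summary of the input.

To build a filter of order $c$ and margin $B$, where $K$ divides $c$, put $C=B^2$. We use three parts:

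- $2c+1$ edge-disjoint forests, with tight assignments $p_1,\dots,p_{2c+1}$;
- a chain of $K$ filters of order $c/K$ and margin $C$, whose input we call $Q$ and whose precision we call $\delta'$;
- a simple filter with margin $B$ and $P=4C^7$.

A new edge goes into the first forest in which its endpoints are not connected. The components of each forest refine those of the previous one, so binary search finds this forest. If it exists, the edge is called *sparse* and is put into $Q$.

When an edge $u\to v$ enters the last forest, its endpoints are connected in every forest. We then also put into $Q$ the *auxiliary equality*
$$x_v-x_u=\operatorname{median}_i\big(p_i(v)-p_i(u)\big),$$
written as two edges. The auxiliary equalities form a forest, for which we keep a tight assignment $g$. In total, $|Q|\le(2c+3)n$.

An edge that fits into no forest is called *dense*. Its endpoints are joined by auxiliary equalities, so $r(e)=s_g(e)$ is fixed from then on. As the floor of the chain we use
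$$\varphi'=\max\Big\{\varphi,\;\max_{e\text{ dense}}\big(-r(e)\big)\Big\}.$$

In each Add or Raise, after these steps, we update the chain once. We then *release* the sparse edges that the chain has passed and the dense edges with $r(e)\le2C\delta'$. The latter are found with a heap. Each released edge is added once to the simple filter, whose floor is kept at $\varphi$. Auxiliary edges are never released.

The precision $\delta$ and the passed edges of the new filter are those of the simple filter.

**Theorem 11** *This construction is a filter of order $c$ and margin $B$.*

**Proof**
The precision is nondecreasing and at least $\varphi$, and (F2) holds, because the same is true of the simple filter.

Let $\bar\delta$ be the largest value of $\delta'$ so far. Suppose an assignment $z$ violates the edges of $Q$ by at most $b$. Following auxiliary equalities from one endpoint of a dense edge to the other gives
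$$|s_z(e)-r(e)|\le nb\quad\text{for every dense } e. \tag{9}$$
A released sparse edge lies on a cycle in $Q$ of weight at most $C^2\bar\delta$. A released dense edge has $r(e)\le2C\bar\delta$. So (1) and (9) give
$$s_z(e)\le C^2\bar\delta+nb\quad\text{for every released } e. \tag{10}$$

*Property (F3).* Fix $x$ and put $a=\max\{\theta_c(x,E),\nu(x,E),\varphi\}$. Fewer than $c$ edges of $E$ have $|s_x(e)|>a$, so a majority of the forests contain no such edge. If forest $i$ is one of these and connects $u$ to $v$, then $p_i(v)-p_i(u)$ is within $na$ of $x(v)-x(u)$. The median is therefore within $na$ as well. Hence
$$\nu(x,Q)\le na,\qquad\theta_c(x,Q)\le na .$$

By (9), $\varphi'\le2n^2a$. Theorem 10(a) now gives $\delta'\le16n^2C^2a\le C^3a$. The same bound held at all earlier times, since $a$ only grows. So $\bar\delta\le C^3a$.

By (10), every released edge has slack at most $2C^5a$ under $x$. Then (6) gives
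$$\delta\le\max\{a/(2B^4),\;\rho(x)\}\le\max\{\theta_c(x,E)/(2B^4),\;\rho(x)\}.$$

*Property (F1).* Query the chain on $U$, and let $y$ be the certificate that the answer refers to. We use three facts about $y$.

1. It violates the edges of $E$ by at most $2n\delta'$. For dense edges this follows from (9) and $r(e)\ge-\varphi'\ge-\delta'$.
2. It has slack at least $C\delta'$ on every unreleased edge of $E$. For dense edges this follows from (9) and $r(e)>2C\delta'$.
3. It has slack at most $2C^5\delta'$ on every released edge, by (10) and Theorem 10(c).

Apply (6) to $y$. Facts 1 and 3, together with $\varphi\le\delta'$, give $\delta\le32n^2\delta'$.

Now query the simple filter on $U$, and let $x$ be its certificate. Apply Theorem 9 to $x$ and $y$ with $\eta=32n^2B\delta'$, and note that $\eta\ge B\delta$. By fact 1, the result has slack at least $\min\{s_x(e),B\delta\}$ on every released edge $e$. By fact 2 and $C\delta'\ge5n^2\eta$, it has slack at least $B\delta$ on every unreleased edge. So it is a certificate. □

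### Complexity

**Proof of Theorem 5**
A filter of *level* $0$ is a simple filter with $P=2B^4$. A filter of level $d\ge1$ has order $K^d$ and is built by Theorem 11 from $K$ filters of level $d-1$. We use one filter of level $D$ and margin $n^6$. The margin is squared at each step down, and $D$ is constant, so all parameters are polynomially bounded.

Since $K^D>M$, this filter solves the problem for $M$ additions, as explained in Section 3. It remains to bound its cost.

*Additions.* There are $K^{D-d}$ filters of level $d$. For $d<D$, each receives at most $(2K^{d+1}+3)n$ edges, which is $O(n^3)$ as promised. So every level receives $O(nK^{D+1})$ additions in total.

*Raises.* Call an execution of Raise in line [4] *plain* if it leaves $\delta_i=\varphi$. Then $\varphi>0$, and the next filter, if reached, has precision at least $\varphi$ after line [4]. So line [5] ends the loop there. Hence a chain update makes at most two plain raises.

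A raise that is not plain must add an edge to the simple filter that defines $\delta_i$, or halt one of that filter's modules. By the proof of Theorem 8, there are $O(\log n)$ such events per edge added to $F_i$.

Each operation at level $d$ makes one chain update. So the number $N_d$ of Add and Raise operations at level $d$ satisfies
$$N_{d-1}\le2N_d+O(nK^{D+1}\log n),\qquad N_D\le M.$$
Thus $N_d=O(nK^{D+1}\log n)$ for every $d$.

*Update time.* Apart from recursive calls, an operation costs $Kn^{o(1)}$ amortized time. In addition, a filter of order $c$ spends $O(nc\log n)$ time in total on forests, medians and the components of the sets $E_i$. The total update time is therefore $K^{D+2}n^{1+o(1)}=MK^2n^{1+o(1)}$.

*Query time.* After each addition we call Query$(V)$. By Theorem 10(b), the sets queried at any one level have total size at most $5^Dn$. So the call takes time $Kn^{1+o(1)}$.

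Since $K^2=O(n^{4/D})$ and $4/D<\varepsilon$, the total time for $M$ additions is $O(Mn^{1+\varepsilon})$.

*Arbitrary $T$.* Process the first $n$ additions by the algorithm of [17], in $O(n\log n)$ time each. Then work in phases. At the start of a phase, keep only the tightest constraint on each ordered pair, leaving $m_0\le n^2$ constraints. Build a new filter with $M=2\max\{m_0,n\}$ and add these constraints to it. The phase lasts for the next $M-m_0\ge M/2$ additions.

A completed phase costs $O(n^{1+\varepsilon})$ per addition, and the last phase has $M\le2T$. The theorem follows. □

## 6 Handling Infeasible Systems and Removals

Under additions alone, an infeasible system stays infeasible. At the first infeasibility, one run of the Bellman–Ford algorithm produces a negative cycle in $O(Tn)$ time, which is within the bound of Theorem 5.

Removals can be ignored until they matter. Call an interval of the update sequence *consistent* if all constraints present at some time during it have a common solution.

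**Theorem 12** *Consider $T$ additions and removals, starting from the empty system. Suppose that the system is always feasible and has at most $m$ constraints, and that the sequence can be cut into $R$ consistent intervals. For fixed $\varepsilon>0$, a deterministic algorithm that does not know $R$ can maintain a solution in total time*
$$O\big(\min\{(T+Rm)\,n^{1+\varepsilon},\;T(m+n\log n)\}\big).$$

**Proof**
Run the algorithm of Theorem 5 on the additions only. When it reports infeasibility, restart it on the constraints currently present. After a restart inside a consistent interval, it holds only constraints of that interval until the interval ends. So there is at most one restart per interval, and the first bound follows.

To obtain the minimum, alternate single steps of this algorithm and the algorithm of [17]. Answer each update as soon as either algorithm has finished processing it. □

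## 7 Previous Work

### Constraint Systems

The correspondence between difference constraints and negative cycles is described by Pratt [16]. For a fixed system with real constants, Fineman [6] first improved on the Bellman–Ford bound, and Hair, Li, Li and Zhang [8] reached almost-linear time. Running such an algorithm after every addition still costs $\Omega(m)$ per addition.

Running times that do not depend on the numbers are classically obtained by solving a rounded problem and concluding that some constraint can be fixed or discarded. The minimum-cost flow algorithms of Tardos [18] and Orlin [15] work this way. Our simple filter is an online form of this idea.

### Incremental Algorithms

The algorithm of Ramalingam et al. [17] is our starting point. Zhou and Müller [19] use bidirectional search to bound the time in terms of the size of the change. Cotton and Maler [4] give a related algorithm for satisfiability solvers. Karczmarz [9] obtains $O(m+n\log n)$ worst-case time even for vertex updates and infeasible systems. Faster shortest-path algorithms [5] reduce the logarithmic overhead on sparse graphs. All of these methods may examine every edge after one addition.

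The closest work in technique is that of Chen et al. [3], which uses the incremental interior point framework of van den Brand, Liu and Sidford [2]. Theorem 7 is built on their data structures, and recognizing cycles from large flows follows their algorithm for strong components. Liu [12] uses the fact that a failed step implies the existence of an assignment as in (4). Our queries recover an approximation to that assignment on a chosen set of vertices.

The forests of Section 5 are the sparse connectivity certificates of Nagamochi and Ibaraki [14], built online. Our contribution is the recursion that removes the dependence on precision. Its main parts are the summary by median equalities and the merging of certificates across all scales in nearly linear time.

## 8 Extensions

Theorem 6 concerns explicit solutions only. We do not know whether feasibility alone can be maintained in $O(n^{1-\varepsilon})$ amortized time for real constants. That would give a polynomial gain for sparse systems as well.

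Our space bound is the same as the time bound of a phase, $O(Mn^{1+\varepsilon})$, and the data structures we use are intricate. A simple algorithm with the same update time and linear space would be valuable.

Finally, Theorem 12 pays for a complete restart whenever a removed constraint causes a conflict. It would be interesting to know whether this cost can be reduced.
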